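# Multi-Player Bandits: A Global Clock Cannot Replace Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-player bandits in which new players keep arriving and observe only the outcomes of their own plays. We ask how quickly they can *settle*, that is, obtain a first collision-free play. Random hopping settles $1/e\approx0.368$ players per arm per round, and players who can sense collisions reach $0.487$. We prove that no algorithm without sensing exceeds $2/5$. This holds even with a global clock, shared randomness, known parameters and unlimited help from settled players. It separates sensing from non-sensing algorithms, which the earlier bounds of $0.568$ with a clock and $0.531$ without one could not do. We also bound the whole trade-off with collisions. At $g\le1$ plays per arm per round, every algorithm settles at rate at most $g/(1+g+g^2/2)$, while random hopping attains $g/e^{g}$. The exact limit, which lies in $[1/e,\,2/5]$, remains open.

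## I. Introduction

In a multi-player multi-armed bandit, several players share $K$ arms without communicating, and players who choose the same arm collide and earn nothing. The model describes cognitive radio networks, where arms are channels and every collision wastes both a slot and battery power.

When players enter and leave, algorithms usually rely on one of two resources. The Dynamic Trekking algorithm of Hanawal and Darak [1], like Dynamic Musical Chairs [2], uses a *global clock*. The epoch-free algorithm of [1] uses *sensing*, the ability to observe an arm without playing it. Both resources give regret $\tilde O(\sqrt{xT})$ over $T$ rounds with $x$ arrivals and departures. For $x=o(T)$ they therefore look interchangeable.

These guarantees say nothing when players arrive at a constant rate, as in a dense network. The bottleneck then comes before any learning, because each newcomer must first obtain one collision-free play. The trekking algorithms do this by random hopping. A clock allows far more elaborate schemes. It can reserve slots, encode arrival times and arrange for particular groups to meet again, and settled players can try to guide the newcomers. We determine how much all of this can gain, to within 9%.

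Our approach rests on the fact that, without sensing, adding a player never helps another player. The set of players on a given arm in a given round is thus an increasing function of the population, and correlation inequalities limit the probability that it has exactly one element. A potential argument then shows that the slots cannot all be close to this limit. Our main results are as follows:

- For every algorithm without sensing, the expected number of players who settle in $T$ rounds is at most $\frac25KT$, for every pattern of Poisson arrivals.
- At every collision budget, the settling rate of random hopping is within a factor $2e/5<1.09$ of the optimum. The factor is $1+O(g^3)$ at small load $g$.
- For arrival rates between $0.4K$ and $0.487K$, every algorithm without sensing has linear regret, although sublinear regret is achievable with sensing.
- If newcomers play a uniformly random arm on arrival, the constant $2/5$ improves to $0.381$.

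We fall short of the exact constant, which we expect to be $1/e$.

### A. Related Work

With a fixed population and a common clock, deliberate collisions can emulate communication [3]. This is possible even when collisions are not reported [4]. Fan et al. [5] remove the clock, for a bounded number of simultaneous players. These works show that a modest population can do without sensing. Our result shows that a stream of newcomers cannot.

For $K=1$, settling is the problem of *acknowledgement-based contention resolution*. Without a clock, Kelly [6] ruled out stability above rate $0.567$. Goldberg, Jerrum, Kannan and Paterson [7] lowered this to $0.531$, and to $0.42$ for the subclass of backoff protocols. Sensing protocols reach $0.487$ [8], [9], so their work separates backoff protocols from sensing protocols, but not general acknowledgement-based ones. Goldberg and Lapinskas [10] recently proved that backoff protocols are unstable at every positive rate.

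With a clock, every rate below $1/e$ is achievable [11], and Cai et al. [12] showed that a clock also reduces latency under adversarial arrivals. The only earlier upper bound we know for the model with a clock is $0.568$ [13], which applies equally to sensing protocols.

Our main imported tool is Gladkov's strengthening of the Harris inequality [14], which he used to answer a question of Kahn [15]. It appears as Lemma 2, with a short proof. Monotone couplings are standard in this area [10]. To our knowledge, the application of Gladkov's inequality to collisions and the potential argument are new.

**Organization of the paper:** Section II describes the model. Section III states the main bound and compares it with random hopping. Section IV treats a constant arrival rate, and Section V concludes. Proofs are collected in the appendix.

## II. Problem Setup

There are $K\ge1$ arms and $T$ rounds. A *slot* is a pair (round, arm). The number of players arriving in round $t$ is Poisson with finite mean $\lambda_t$, independently across rounds. In the *static* case everyone arrives in round 1. In the *dynamic* case $\lambda_t=\lambda$ for all $t$.

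In each round a player either plays one arm or stays silent. If she plays, she learns whether she collided and receives her reward, which is zero after a collision. If she stays silent, she learns nothing. She *settles* at her first collision-free play.

An *algorithm without sensing* may use the following:

- the index of the current round and the player's own arrival round;
- all parameters, including $K$, $T$, the $\lambda_t$ and the arm means;
- a random seed shared by all players, and an i.i.d. private seed for each player, all independent of the arrivals.

An unsettled player may leave at a time determined by her arrival round and the seeds. Settled players are unrestricted. They may stay, leave, sense, or communicate with one another.

Let $S$ be the expected number of players who settle by round $T$. As in [1], let $C$ be the expected number of collisions, counted once for each colliding player. Let $U_T$ be the number of players who have arrived by round $T$ and have not settled, including those who have left.

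By *sensing* we mean that a silent player may observe whether an arm was played by zero, one or several players. This is the feedback used in [8], [9]. It is richer than the occupied/free sensing of [1]. Whether occupied/free sensing alone can exceed $2/5$ is not addressed here.

## III. Settling Without Sensing

### A. Random Hopping

Consider the static case with $\lambda_1=gKT$ and $g\le1$. Each player picks one of the $KT$ slots uniformly at random and plays only there. The number of players in each slot is Poisson with mean $g$, so
$$S=KT\,ge^{-g},\qquad S+C=KT\,g. \tag{1}$$
The rate $S/(KT)$ is largest at $g=1$, where it equals $1/e$.

### B. Analysis of Arbitrary Algorithms

**Theorem 1.** *For every algorithm without sensing, all $K$ and $T$, and all arrival means $(\lambda_t)$,*
$$S\le KT\,\frac{g}{1+g+g^2/2},\qquad g=\min\Big\{1,\frac{S+C}{KT}\Big\}. \tag{2}$$
*In particular, $S\le\frac25KT$.*

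The proof has three steps. First, we reduce to the game in which players leave as soon as they settle. Second, we show that any slot settles a player with probability at most $\sqrt2-1\approx0.414$, and with smaller probability if its expected load is low. Third, we show that a slot falls short of $\sqrt2-1$ when it receives players who have so far had almost no chance of settling. Every player must pass through such a slot, and a potential function adds up these losses.

The Poisson assumption is not essential in the static case.

**Corollary 1.** *Suppose that exactly $N\ge2$ players arrive in round 1 and that $N$ is known. Then*
$$S\le\tfrac25KT+\sqrt{2N\ln N}+1 .$$
*Hence settling all but $o(N)$ of them in expectation takes at least $(5/2-o(1))N/K$ rounds.*

### C. Performance Comparison with Random Hopping

The bound (2) differs from (1) only in replacing $e^g$ by the first three terms of its series.

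| Load $g$ | Random hopping | Bound for all algorithms | Ratio |
|---|---|---|---|
| 0.25 | 0.1947 | 0.1951 | 1.002 |
| 0.50 | 0.3033 | 0.3077 | 1.015 |
| 0.75 | 0.3543 | 0.3692 | 1.042 |
| 1.00 | 0.3679 | 0.4000 | 1.087 |

**Rate comparison:** The ratio $e^g/(1+g+g^2/2)$ increases with $g$, so it never exceeds $2e/5$. Loads above 1 do not raise the bound.

**Collision comparison:** Since $S+C\ge gKT$, inequality (2) gives $C\ge(g+g^2/2)S$. Random hopping has $C=(e^g-1)S$. At low load it is therefore asymptotically optimal in collisions per settled player.

## IV. Dynamic Case

Let $\lambda_t=\lambda$ for all $t\ge1$, so that the number of arrivals is linear in $T$.

**Theorem 2.** *For every algorithm without sensing,*
$$\mathbb E[U_T]\ge\big(\lambda-\tfrac25K\big)T\quad\text{for all }T,$$
*and almost surely $\limsup_{T\to\infty}U_T/T\ge\lambda-\frac25K$.*

To express this as regret, let all arms have mean $\mu>0$ and let each player need one collision-free play. A central scheduler keeps $\mathbb E[U_T]$ bounded whenever $\lambda<K$. The regret is therefore $R=\mu\,\mathbb E[U_T]$, up to an additive constant.

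We use two published results for one arm with Poisson arrivals. With a clock and no sensing, there is a stable protocol for every rate below $1/e$ [11]. With sensing, there is a stable protocol for every rate below $0.487$ [8], even if players listen only from their arrival [9]. Both extend to $K$ arms by sending each newcomer to a uniformly random arm. Together with Theorem 2, they give the following.

| Arrival rate per arm | Clock, no sensing | Sensing |
|---|---|---|
| $\lambda/K<1/e$ | $R=o(T)$ achievable | $R=o(T)$ achievable |
| $0.4<\lambda/K<0.487$ | **$R=\Omega(T)$ for every algorithm** | $R=o(T)$ achievable |

In the second row the arms are identical and known. The linear regret is caused entirely by the lack of sensing.

Algorithms that start with random hopping satisfy a sharper bound.

**Proposition 1.** *In the dynamic case, suppose that every player plays a uniformly random arm, chosen with her private seed, in her arrival round. Then $S\le0.381\,KT$, whatever she does afterwards.*

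## V. Conclusions and Future Directions

Without sensing, the best settling rate per arm lies between $1/e$ and $2/5$. A clock, shared randomness and help from settled players cannot bring it near the rate $0.487$ that sensing achieves.

The remaining gap would close if the constant $\sqrt2-1$ in Lemma 3 could be replaced by $1/e$. We have not proved this. It would also be useful to find the best rate under occupied/free sensing.

## Appendix

### Proof of Theorem 1

Condition on the shared seed, and number the slots $1,\dots,n=KT$ in order of their rounds.

Until she settles, a player sees a collision and zero reward at every play. Her plays up to that point therefore follow a *schedule* $\omega\subseteq\{1,\dots,n\}$, which is determined by her arrival round and the seeds. A schedule has at most one slot per round.

Give each player an independent uniform tag in $[0,1]$, and call the pair (schedule, tag) her *type*. We write $\omega$ for a type as well as for its schedule. The types form a Poisson process $\Pi$ with a finite, atomless intensity measure $\nu$.

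For a finite set $X$ of players, define recursively
$$\Sigma_v(X)=\{\omega\in X:\ v\in\omega,\ \omega\cap Q_{<v}(X)=\emptyset\},$$
$$Q_{<v}(X)=\{u<v:\ |\Sigma_u(X)|\le1\}.$$
Write $Q(X)=Q_{<n+1}(X)$, and call its elements *quiet* slots. This is the *basic game*, in which players leave when they settle. A player is *served* if her schedule meets $Q(X)$. She is then the only member of $\Sigma_v(X)$ at the first quiet slot $v$ of her schedule. We omit $X$ when $X=\Pi$.

We use two facts about Poisson processes [16].

- The *Mecke formula*: $\mathbb E\sum_{\omega\in\Pi}\phi(\omega,\Pi)=\int\mathbb E\,\phi(\omega,\Pi+\omega)\,\nu(d\omega)$ for $\phi\ge0$.
- The *Harris inequality*: an increasing event and a decreasing event are nonpositively correlated.

**Lemma 1.**
*(a) If $X\subseteq Y$, then $\Sigma_v(X)\subseteq\Sigma_v(Y)$ for all $v$, and $Q(Y)\subseteq Q(X)$.*

*(b) In the actual game with population $X$, every player who settles is served in the basic game. Moreover, $\sum_v|\Sigma_v(X)|$ is at most the number of settled players plus the number of collisions.*

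**Proof:** (a) Use induction on $v$. If $Q_{<v}(Y)\subseteq Q_{<v}(X)$, then $\Sigma_v(X)\subseteq\Sigma_v(Y)$. So if $v$ is quiet for $Y$, it is quiet for $X$.

(b) We show by induction on $v$ that each member of $\Sigma_v(X)$ is still unsettled when the round of $v$ begins, and plays $v$. Let $u<v$ be a slot of her schedule. Then she belongs to $\Sigma_u(X)$, and $|\Sigma_u(X)|\ge2$. By induction all members of $\Sigma_u(X)$ played $u$, so she collided there. Hence she still follows her schedule at $v$.

The same reasoning shows that an unserved player collides at every slot of her schedule, so she never settles. Finally, each play counted in $\sum_v|\Sigma_v(X)|$ is made by an unsettled player. It is therefore either a collision or her settling play. ∎

**Lemma 2** (Gladkov [14])**.** *Let $Z_1,\dots,Z_k$ be independent bits, and let $\Sigma(Z)\subseteq\{1,\dots,k\}$ be increasing in $Z$. Put $p_0=\Pr(\Sigma=\emptyset)$, $q_i=\Pr(\Sigma=\{i\})$, $p_1=\sum_iq_i$ and $p_2=\Pr(|\Sigma|\ge2)$. Then*
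$$p_1^2-\sum_iq_i^2\le2p_0p_2 .$$

**Proof:** Let $B$, $H_i$ and $A$ be the events $\Sigma=\emptyset$, $\Sigma=\{i\}$ and $|\Sigma|\ge2$. For any event $H$, put
$$\Delta_jH=\Pr(H\mid Z_{<j},Z_j=1)-\Pr(H\mid Z_{<j},Z_j=0).$$
Martingale increments are orthogonal, so
$$\operatorname{Var}(1_H)=\sum_j\operatorname{Var}(Z_j)\,\mathbb E(\Delta_jH)^2 .$$

Fix $j$ and $Z_{<j}$, and switch $Z_j$ from 0 to 1 while keeping $Z_{>j}$. The only possible moves are $B\to H_i$, $H_i\to A$ and $B\to A$. Let $x_i$ and $y_i$ be the probabilities of the first two. Then $\Delta_jH_i=x_i-y_i$, $\sum_ix_i\le|\Delta_jB|$ and $\sum_iy_i\le\Delta_jA$. Hence
$$\sum_i(\Delta_jH_i)^2\le\sum_ix_i^2+\sum_iy_i^2\le(\Delta_jB)^2+(\Delta_jA)^2 .$$
Multiplying by $\operatorname{Var}(Z_j)$, taking expectations and summing over $j$ gives
$$p_1-\sum_iq_i^2\le p_0(1-p_0)+p_2(1-p_2).$$
Since $p_0+p_2=1-p_1$, the right side equals $p_1(1-p_1)+2p_0p_2$. ∎

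Put
$$\Gamma(x)=\frac{x}{1+x+x^2/2},\qquad \Gamma'(x)=\frac{1-x^2/2}{(1+x+x^2/2)^2}.$$
Thus $\Gamma$ is increasing and concave on $[0,\sqrt2]$, and decreasing afterwards. Its maximum is $\varphi:=\sqrt2-1$.

**Lemma 3.** *Fix a slot $v$. Let $p_0,p_1,p_2$ be the probabilities that $|\Sigma_v|$ is $0$, $1$, or at least $2$, and let $G=\mathbb E|\Sigma_v|$. For any finite intensity $\nu$,*
$$p_1^2\le2p_0p_2\qquad\text{and}\qquad p_1\le\Gamma(\min\{G,\sqrt2\})\le\varphi .$$

**Proof:** There are finitely many schedules. For each one, of total intensity $a$, replace its Poisson number of players by $M$ candidates, each present independently with probability $a/M$. By Lemma 1(a), $\Sigma_v$ is increasing in the presence bits, so Lemma 2 applies. As $M\to\infty$, we have $\max_iq_i\to0$, and the numbers of players with each schedule converge in total variation to their Poisson laws. This proves the first inequality.

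If $\Sigma_v(\Pi+\omega)=\{\omega\}$, then $\Sigma_v(\Pi)=\emptyset$ by Lemma 1(a). The event $\omega\in\Sigma_v(\Pi+\omega)$ is increasing, and the event $\Sigma_v(\Pi)=\emptyset$ is decreasing. By Mecke and Harris,
$$p_1\le\int\Pr\big(\omega\in\Sigma_v(\Pi+\omega),\ \Sigma_v(\Pi)=\emptyset\big)\,\nu(d\omega)\le Gp_0 .$$
We have $p_0>0$, because $\Pi$ may be empty. Put $\theta=p_1/p_0$, so that $\theta\le G$. The first inequality gives $1\ge p_0(1+\theta+\theta^2/2)$. Hence $p_1=\theta p_0\le\Gamma(\theta)\le\Gamma(\min\{G,\sqrt2\})$. ∎

To go below $\varphi$, define the *risk* of a type before slot $v$ as
$$\rho_v(\omega)=\Pr(\omega\cap Q_{<v}\ne\emptyset),\qquad 1\le v\le n+1 .$$
Also define
$$F(s)=\begin{cases}e^{-s}\big(\sqrt{1+(1-s)^2}-(1-s)\big),&0\le s\le1,\\ se^{-s},&s\ge1.\end{cases}$$

**Lemma 4.** *Let $W$ be a set of types that all contain $v$ and satisfy $\rho_v\le\delta$. If $\nu(W)=s$, then*
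$$\Pr(|\Sigma_v|=1)\le F(s)+\delta se^s .$$

**Proof:** Split $\Pi$ into independent parts $Y=\Pi\cap W$ and $X=\Pi\setminus W$. Let $\mathcal B$ be the event that some member of $Y$ meets $Q_{<v}(X)$.

The law of $X$ is that of $\Pi$ conditioned on $Y=\emptyset$, an event of probability $e^{-s}$. So each fixed $\omega\in W$ meets $Q_{<v}(X)$ with probability at most $e^s\delta$. It follows that $\Pr(\mathcal B)\le\delta se^s$.

Outside $\mathcal B$, the members of $Y$ play before $v$ only in slots where $X$ already has a collision. By induction over slots, $Q_{<v}(\Pi)=Q_{<v}(X)$. Hence $|\Sigma_v(\Pi)|=|\Sigma_v(X)|+|Y|$.

Let $b$ and $c$ be the probabilities that $|\Sigma_v(X)|$ is 0 and 1, respectively. By independence,
$$\Pr(|\Sigma_v(X)|+|Y|=1)=e^{-s}(c+sb).$$
For $s\ge1$, we have $c+sb\le s$. For $s\le1$, Lemma 3 applied to $X$ gives $c^2\le2b(1-b-c)$, which is the same as $(b+c)^2+(1-b)^2\le1$. By Cauchy–Schwarz,
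$$c+sb=(b+c)+(1-s)(1-b)-(1-s)\le\sqrt{1+(1-s)^2}-(1-s).$$
In both cases $e^{-s}(c+sb)\le F(s)$. ∎

An algorithm could send all players through a very crowded slot first. The next lemma controls such slots. Put $f(x)=(1+x)e^{-x}$.

**Lemma 5.** *Let $W$ be a set of types that all contain $v$, and let $\Lambda=\nu\{\omega\in W:\omega\cap Q_{<v}=\emptyset\}$. Then*
$$\Pr(v\in Q\mid Q_{<v})\le f(\Lambda).$$

**Proof:** Fix $q\subseteq\{1,\dots,v-1\}$. Split $\Pi$ into the players $X$ whose schedules meet $q$ and the remaining players $Y$. These two processes are independent.

For $u<v$, let $n_u$ count the players whose schedule contains $u$ and no earlier element of $q$. By induction over slots, $Q_{<v}=q$ holds exactly when $n_u\le1$ for all $u\in q$ and $n_u\ge2$ for all other $u<v$. The first conditions involve only $X$, and the second are increasing in $Y$. So, given $X$, the event $Q_{<v}=q$ is either empty or increasing in $Y$.

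On this event, every member of $Y\cap W$ belongs to $\Sigma_v$. Hence $v\in Q$ requires $|Y\cap W|\le1$. This is a decreasing event of probability $f(\Lambda)$. The Harris inequality, applied given $X$, finishes the proof. ∎

Now fix $\delta=1/2000$ and put $\psi(r)=\min\{r/\delta,1\}$. The potential gained at slot $v$ is
$$D_v=\int\big[\psi(\rho_{v+1}(\omega))-\psi(\rho_v(\omega))\big]\,\nu(d\omega).$$

**Lemma 6.** *For every slot $v$,*
$$\Pr(|\Sigma_v|=1)+\frac{D_v}{28}\le\varphi .$$

**Proof:** Write $p_1=\Pr(|\Sigma_v|=1)$. Let $W=\{\omega:v\in\omega,\ \rho_v(\omega)<\delta\}$ and $m=\nu(W)$. Let $\Lambda$ be as in Lemma 5. Then
$$0\le\Lambda\le m,\qquad \mathbb E\Lambda\ge(1-\delta)m. \tag{3}$$

Only types in $W$ contribute to $D_v$, and each contributes at most 1. For these types,
$$\rho_{v+1}(\omega)-\rho_v(\omega)=\Pr(\omega\cap Q_{<v}=\emptyset,\ v\in Q).$$
Put $h(x)=xf(x)$. Since $\psi$ has slope at most $1/\delta$, Lemma 5 gives
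$$D_v\le m,\qquad D_v\le\delta^{-1}\,\mathbb E[\Lambda\,1\{v\in Q\}]\le\delta^{-1}\,\mathbb E\,h(\Lambda). \tag{4}$$

For $m>0$, (3) and Markov's inequality give $\Pr(\Lambda<0.9m)\le10\delta$. As $f$ is decreasing, Lemma 5 also gives
$$p_1\le\Pr(v\in Q)\le f(0.9m)+0.005. \tag{5}$$
We distinguish four cases, recalling that $\varphi>0.414$.

*Case $m\le2$.* We have $e^2\delta+1/28<0.04$. By Lemma 4 and (4),
$$p_1+D_v/28\le F(m)+0.04m .$$
On $[0,1]$, $\ln F(s)=-s-\operatorname{arsinh}(1-s)$ is convex, so $F$ is convex. The values of $F(m)+0.04m$ at $0$ and $1$ are $\varphi$ and $1/e+0.04<0.408$.

On $[1,2]$, $F$ is concave and lies below its tangent at $9/8$. This gives $F(m)\le0.411-0.04m$.

*Case $2<m\le3$.* Apply Lemma 4 to a subset of $W$ of measure 2. With (4),
$$p_1+D_v/28\le2e^{-2}+2e^2\delta+3/28<0.386 .$$

*Case $3<m\le11$.* By (4) and (5),
$$p_1+D_v/28\le f(0.9m)+0.005+m/28 .$$
The right side is convex on $[3,11]$. It is below $0.361$ at $m=3$ and below $0.399$ at $m=11$.

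*Case $m>11$.* The function $h$ is below 1 everywhere, and it is convex and decreasing on $[3,\infty)$. Hence
$$h(x)\le h(11)+2\max\{0,1-x/11\}\qquad(x\ge0).$$
Indeed, the right side exceeds 1 on $[0,3]$. The inequality then follows on $[3,11]$ from convexity, and beyond 11 from monotonicity.

Since $m>11$ and $\Lambda\le m$, we have $\max\{0,1-\Lambda/11\}\le1-\Lambda/m$. By (3) and (4),
$$D_v\le\frac{h(11)}{\delta}+2<6.5 .$$
By (5), $p_1<0.006$. So $p_1+D_v/28<0.24$. ∎

**Proof of Theorem 1:** Let $S_0=\sum_v\Pr(|\Sigma_v|=1)$ be the expected number of served players.

If $\omega$ is served in $\Pi+\omega$, her schedule meets $Q(\Pi+\omega)$, and this set is contained in $Q(\Pi)$. By the Mecke formula,
$$S_0\le\int\rho_{n+1}\,d\nu\le\int\psi(\rho_{n+1})\,d\nu=\sum_vD_v ,$$
where the last step telescopes because $\rho_1=0$. Summing Lemma 6 over the slots gives $S_0+S_0/28\le\varphi n$. Therefore
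$$S_0\le\tfrac{28}{29}(\sqrt2-1)\,KT<\tfrac25KT. \tag{6}$$
Lemma 1(b) and averaging over the shared seed give $S\le\frac25KT$. Since $\Gamma(1)=2/5$, this proves (2) when $S+C\ge KT$.

Now suppose that $S+C<KT$. The function $x\mapsto\Gamma(\min\{x,\sqrt2\})$ is concave and nondecreasing. Apply Lemma 3 to each slot, and then Jensen's inequality over the slots and the shared seed. By Lemma 1(b), the average of $\mathbb E|\Sigma_v|$ is at most $(S+C)/(KT)=g$. Hence $S\le KT\,\Gamma(g)$. ∎

### Proof of Corollary 1

Condition on the shared seed, so that the schedules are i.i.d. Let $u(j)$ be the expected number of unserved players in the basic game with $j$ such schedules. By Lemma 1(a), $u$ is nondecreasing, and clearly $u(j)\le j$.

Put $N'=N-\sqrt{2N\ln N}$. If $N'\le0$, the claim is trivial. Otherwise let $M$ be Poisson with mean $N'$. By (6), $\mathbb E\,u(M)\ge N'-\frac25KT$. The Chernoff bound gives
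$$\mathbb E[M\,1\{M>N\}]=N'\Pr(M\ge N)\le N'e^{-(N-N')^2/(2N)}\le1 .$$
Therefore $u(N)\ge\mathbb E\,u(M)-1\ge N'-\frac25KT-1$. By Lemma 1(b), $S$ is at most the average of $N-u(N)$ over the shared seed. ∎

### Proof of Theorem 2

The first claim follows from $\mathbb E[U_T]=\lambda T-S$ and Theorem 1.

For the second, condition on the shared seed. Run the basic game using only the players who arrive after round $j$. Let $U_T^{(j)}$ count those who have arrived by round $T$ and are unserved, and put $L_j=\limsup_TU_T^{(j)}/T$. By Lemma 1,
$$U_T\ge U_T^{(0)}\ge U_T^{(1)}\ge\cdots .$$

The number of arrivals divided by $T$ tends to $\lambda$ almost surely. Apply Fatou's lemma to the number of served players divided by $T$. With (6), this gives $\mathbb EL_j\ge\lambda-\frac25K$.

The $L_j$ lie in $[0,\lambda]$ and decrease to a limit $L_\infty$, which satisfies the same bound on its mean. This limit is measurable with respect to the tail of the independent arrivals and private seeds. By Kolmogorov's zero–one law it is almost surely constant, so $L_\infty\ge\lambda-\frac25K$. Finally, $\limsup_TU_T/T\ge L_0\ge L_\infty$. ∎

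### Proof of Proposition 1

Put $s=\lambda/K$. If $s\le0.381$, then $S\le\lambda T\le0.381\,KT$.

Otherwise, for each slot $v$, the types whose first slot is $v$ have measure $s$ and risk $\rho_v=0$. Lemma 4 with $\delta=0$, together with Lemma 1(b), gives $S\le F(s)KT$. The function $F$ is decreasing, and $F(0.381)<0.3806$. ∎
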